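# The Exact Competitive Ratio of Online Correlation Clustering with a Small Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-online correlation clustering, an algorithm sees a random $\epsilon$-fraction of the points in advance. It must then cluster the others irrevocably as they arrive in adversarial order. Lattanzi, Moseley, Vassilvitskii, Wang and Zhou proved that the best competitive ratio is $\Theta(1/\epsilon)$. We determine this ratio exactly, as the number of points grows, for every sufficiently small $\epsilon$. It is given by an explicit formula, equal to $\frac1{\mathrm e\epsilon}+1-\frac1{2\mathrm e}+O(\epsilon)$, and a polynomial-time algorithm attains it. We also compute the exact ratio of the Pivot algorithm for every input size and sample size. Pivot is not optimal, but it is within an additive $3$ of optimal for every $\epsilon$. Finally, we find the limiting ratio of Pivot when an adversary chooses part of the sample.

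## 1 Introduction

Many clustering systems must place each item when it appears and cannot revise the decision later. This paper studies that requirement for correlation clustering [Bansal et al., 2004]. Every pair of points is marked as similar (positive) or dissimilar (negative), and we look for a partition that contradicts few of the marks.

Without extra information, every online algorithm has competitive ratio $\Omega(n)$ on $n$ points [Mathieu et al., 2010]. For an example, let the first two points be dissimilar. The algorithm must separate them, since the input might have a perfect clustering. The adversary then presents $x$ points that are similar to each other and to both of the first two. A single cluster makes one disagreement, while the algorithm makes at least $x$.

Lattanzi et al. [2021] avoid this obstacle by revealing a random $\epsilon$-fraction of the points beforehand. They prove that the Pivot algorithm of Ailon et al. [2008] is then $O(1/\epsilon)$-competitive, and that every algorithm has ratio $\Omega(1/\epsilon)$. Tracking the constants in their upper bound gives $2/\epsilon+O(1)$. To our knowledge, no sharper bound has appeared since.

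These results do not say how large a sample is needed for a prescribed guarantee, or whether Pivot makes the best use of it. What is the true competitive ratio, and which algorithm attains it?

**Our Contributions.** Write $q=1-\epsilon$ and define

$$\rho(\epsilon)=1+\max_{x\in\{1,2,\dots\}}\ (x-1)\Big(q^x+x\epsilon^2q^{x-1}\big(1-\tfrac{\epsilon}{3}\big)\Big). \tag{1}$$

Our main result is that the optimal competitive ratio is exactly $\rho(\epsilon)$ for all $\epsilon$ below an absolute constant. The lower bound (Theorem 2) holds for every $\epsilon$ and for randomized algorithms with unlimited running time. The upper bound (Theorem 3) comes from a new algorithm that overrules an edge when the sample contradicts it. The main step is to show that this algorithm does worst on inputs whose optimum has a single disagreement.

We also determine the ratio of Pivot for every input size and sample size (Theorem 1). It is at most $\frac1{\mathrm e\epsilon}+3$, whereas $\rho(\epsilon)\ge\frac1{\mathrm e\epsilon}$. As $\epsilon\to0$, Pivot's ratio exceeds the optimal one by $2-5/\mathrm e+o(1)$.

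Lastly, suppose that an adversary picks $\alpha n$ of the sampled points. Lattanzi et al. bound the ratio of Pivot by $O(\epsilon/(\epsilon-\alpha)^2)$. We show that its limit is $1+2(1-\alpha)/(\epsilon-\alpha)$ (Theorem 4).

**Additional related work.** Online algorithms with a sample have been studied by Kaplan et al. [2020], Argue et al. [2022] and Hebbar et al. [2026], among others. For correlation clustering, Davies et al. [2026] use a sample to approximate all $\ell_p$-norms of the disagreement vector at once. Their ratio for the total number of disagreements is $O(1/\epsilon^6)$. Cohen-Addad et al. [2022] allow recourse in place of a sample.

Several of our ingredients have earlier sources. Clustering with the sample and falling back on Pivot is the design of Davies et al. Following the first neighbor in a random ranking is min-hashing [Broder, 1997], and is used for this problem by Behnezhad et al. [2023]. Behnezhad et al. [2025] correct Pivot's decisions offline. The bad-triangle accounting is due to Ailon et al., and we charge it to individual disagreements of the optimum, as Saha and Subramanian [2019] do. Chakrabarty and Makarychev [2023] analyze a truncated Pivot with a different martingale. The disjointness argument in Lemma 6 resembles the hypercube partitions of Brise and Gärtner [2011].

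## 2 The Semi-Online Model

**Definition 1** (Correlation Clustering). *An instance is a complete graph $G$ on a set $V$ of $n$ vertices, with each edge positive or negative. A partition of $V$ disagrees with a positive edge that it cuts and with a negative edge that it does not cut. Its cost is the number of disagreements, and $\mathrm{OPT}$ is the minimum cost.*

The words *adjacent*, *clique* and *component* refer to positive edges. We write $N[v]$ for $v$ together with its neighbors, and $n_v=|N[v]|$. A *bad triangle* has two positive edges and one negative edge. Every partition disagrees with one of its edges.

**Definition 2** (Semi-Online Model [Lattanzi et al., 2021]). *The algorithm first receives $G[S]$ for a random set $S\subseteq V$ and clusters it. The other vertices then arrive one at a time, each with its edges to the vertices already seen. Each must immediately join a cluster or open a new one. All assignments are final.*

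A *fixed-size sample*, as in Lattanzi et al., is a uniform set of $\epsilon n$ vertices. An *independent sample*, as in Davies et al., contains each vertex independently with probability $\epsilon$.

An algorithm with cost $\mathrm{ALG}$ is $c$-competitive if $\mathbb E[\mathrm{ALG}]\le c\cdot\mathrm{OPT}$ on every input. Our upper bounds allow the arrival order to depend on $S$ and on the algorithm's random choices. Our lower bounds use an order fixed in advance.

**Semi-Online Pivot**

1. Process $S$ in uniformly random order, and then $V\setminus S$ in arrival order.
2. If the current vertex is adjacent to a pivot, put it in the cluster of the earliest such pivot.
3. Otherwise make it a *pivot* and open a cluster for it.

In the analysis we use the equivalent view in which a new pivot immediately takes all of its unclustered neighbors.

The following estimates of (1) are proved in Section B:

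$$\rho(\epsilon)\ge\frac1{\mathrm e\epsilon},\qquad \rho(\epsilon)=\frac1{\mathrm e\epsilon}+1-\frac1{2\mathrm e}+O(\epsilon). \tag{2}$$

## 3 Warm-Up: The Exact Ratio of Pivot

Let $h_t(x)=\binom{n-x-2}{t}/\binom nt$. This is the probability that $t$ random vertices miss a given set of $x+2$ vertices.

**Theorem 1.** *Let $n\ge3$. With a fixed-size sample of $s=\epsilon n\ge1$ vertices, the competitive ratio of semi-online Pivot is exactly*

$$\max_{1\le x\le n-2}P(x),\qquad P(x)=x\,h_s(x)+\frac{3x}{x+2}\big(1-h_s(x)\big).$$

*This is at most $\frac1{\mathrm e\epsilon}+3$. Its limit as $n\to\infty$ is $\frac1{\mathrm e\epsilon}+3-\frac{11}{2\mathrm e}+O(\epsilon)$.*

No algorithm can do much better.

**Theorem 2.** *Let $\epsilon\in(0,1)$. With an independent sample, every algorithm has competitive ratio at least $\rho(\epsilon)$. With a fixed-size sample, the ratio is at least $\rho(\epsilon)-o(1)$ as $n\to\infty$.*

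*Proof.* We refine the constructions of Mathieu et al. and Lattanzi et al. Fix $x\ge1$. Take a bad triangle and call its vertices *roles*. Choose a role uniformly and replace it by a clique of $x$ copies, the *witnesses*. Call the other two vertices $u$ and $v$. Add isolated vertices up to a total of $n$, and assign names at random. The unsampled members of $\{u,v\}$ arrive first. Flipping the sign of $uv$ leaves disjoint cliques, so $\mathrm{OPT}=1$.

Let $w$ be a witness. If a clustering disagrees with $uw$, then every other witness has a disagreement with $u$ or with $w$. The same holds with $v$ in place of $u$. So the cost is at least $x$ unless $uv$ is the only disagreement in $uvw$.

Let $i=|S\cap\{u,v\}|$ and let $j$ be the number of sampled witnesses. Suppose $j=0$. Until it has placed $u$ and $v$, the algorithm cannot distinguish the input from one in which all witnesses are isolated. That input has optimum $0$. An algorithm with finite ratio therefore agrees with $uv$, and pays at least $x$.

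Suppose $j=1$ and $i\ge1$, and let $w$ be the sampled witness. Condition on the set of $i+1$ sampled roles. Each of them is equally likely to be the replaced one. The algorithm's view up to the placement of $u,v,w$ has the same distribution in all these cases. It therefore pays at least $x$ with probability at least $i/(i+1)$.

For an independent sample, the probability of paying at least $x$ is thus at least

$$q^x+x\epsilon q^{x-1}\Big(\tfrac12\cdot2\epsilon q+\tfrac23\epsilon^2\Big)=q^x+x\epsilon^2q^{x-1}\big(1-\tfrac\epsilon3\big). \tag{3}$$

The cost is always at least $1$, which gives (1). For a fixed-size sample, the distribution of $(i,j)$ converges to the one used here. $\square$

The rest of this section proves Theorem 1.

### 3.1 Preliminaries

Fix an optimal clustering and call its disagreements *errors*. A bad triangle is *live* while its three vertices are unclustered. It is *hit* if one of them becomes a pivot while it is live.

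Each disagreement of Pivot is the edge opposite the pivot in a hit triangle, and every bad triangle contains an error. Hence $\mathrm{ALG}\le\sum_e\chi(e)$, where $e$ ranges over the errors and $\chi(e)$ counts the hit triangles containing $e$. In particular, Pivot costs at most $n\cdot\mathrm{OPT}$ in any order.

### 3.2 Bounding the Cost of One Error

Fix an error $e$. Let $X_t$ be the number of live triangles containing $e$ after $t$ sample vertices, and let $a_t=\mathbb P(X_t\ge1)$. We may assume $a_0=1$.

If $X_t\ge1$, these triangles have $X_t+2$ vertices, and choosing any of them next makes $X_{t+1}=0$. An endpoint of $e$ hits $X_t$ of the triangles, and each other vertex hits one. So the next step contributes

$$\frac{3\,\mathbb EX_t}{n-t}\le3(a_t-a_{t+1})-\frac{6a_t}{n-t}$$

to $\mathbb E\chi(e)$. The online phase contributes at most $\mathbb EX_s$. Summing gives

$$\mathbb E\chi(e)\le3-\frac6n-6\sum_{t=1}^{s-1}\frac{a_t}{n-t}+\sum_{x\ge1}(x-3)\,\mathbb P(X_s=x). \tag{4}$$

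Put $\lambda_x=\mathbb P(X_s=x)/h_s(x)$ for $1\le x\le n-s-2$. Larger values of $X_s$ cannot occur. We claim that

$$a_t\ge\sum_x\lambda_xh_t(x)\qquad(0\le t\le s). \tag{5}$$

For $k\ge t$, let $Z_k=h_t(X_k)/h_k(X_k)$ if $X_k\ge1$, and $Z_k=0$ otherwise. The ratio $h_t(x)/h_k(x)=\prod_{i=t}^{k-1}(1-\frac{x+2}{n-i})^{-1}$ increases with $x$. Moreover $X_{k+1}\le X_k$, and $X_{k+1}\ge1$ has conditional probability at most $1-\frac{X_k+2}{n-k}$ when $X_k\ge1$. So $Z_k$ is a supermartingale, and $\mathbb EZ_t\ge\mathbb EZ_s$ is (5).

Taking $t=0$ shows that $\Lambda=\sum_x\lambda_x\le1$. Substitute (5) into (4), and use $\sum_{t=0}^{s-1}\frac{h_t(x)}{n-t}=\frac{1-h_s(x)}{x+2}$. We obtain

$$\mathbb E\chi(e)\le(1-\Lambda)\Big(3-\frac6n\Big)+\sum_x\lambda_xP(x).$$

Since $3-6/n=P(n-2)$, the right side is at most $\max_xP(x)$.

For equality, take a clique on $x+2$ vertices, make one edge $uv$ negative, and add isolated vertices. Let $u$ and $v$ lead the online order. Pivot pays $x$ if it processes $u$ or $v$ first among the $x+2$ vertices, and pays $1$ otherwise. The expectation is $P(x)$.

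Finally, $h_s(x)\le q^{x+2}$ gives $P(x)\le x\mathrm e^{-\epsilon x}+3\le\frac1{\mathrm e\epsilon}+3$. The limit is computed in Section B. This proves Theorem 1.

## 4 An Optimal Algorithm

Pivot follows a wrong edge at a pivot even when two other sample vertices contradict it. Our algorithm corrects such edges.

Rank $S$ uniformly at random, and write $\min Z$ for the first vertex of $Z\subseteq S$. The *trace* of $v$ is $T(v)=N[v]\cap S$, and $t_v=|T(v)|$. Each component $H$ of $G[S]$ yields *cores* as follows.

- If $H$ is a clique, it is a core.
- Otherwise, if flipping one edge turns $H$ into disjoint cliques, those cliques are cores. Such an $H$ is a clique minus an edge, or two cliques joined by an edge. If $|H|\ge4$, the flipped edge lies in two bad triangles and is therefore unique. If $|H|=3$, we flip the edge that avoids $\min H$.
- Any other component yields no core.

A sample vertex is *weak* if its component is a clique with at least three vertices, or if it is the second vertex of a two-vertex component. Let $U$ be the set of unsampled vertices whose trace is empty or consists of one weak vertex.

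**Repair-and-Pivot.** Each vertex $v$, sampled or not, follows the first rule that applies.

1. If $v\in U$, it enters the *pool*, with one exception. If $T(v)=\{z\}$ and an earlier pool vertex has trace $\{z'\}$ for some $z'\ne z$ in the component of $z$, then $v$ becomes a singleton.
2. If $v$ lies in a core $Q$, or if $v\notin S$, $t_v\ge2$ and $|T(v)\triangle Q|\le1$ for a core $Q$, then $v$ gets the *label* $\min Q$. Two cores can both qualify only if they are singletons with union $T(v)$. In that case use the first.
3. Let $u=\min T(v)$. If $t_u\le2t_v$, then $v$ gets label $u$. Otherwise it becomes a singleton.

Vertices with the same label form a cluster. The pool is clustered separately, by Pivot in arrival order. The algorithm runs in polynomial time and does not need to know $\epsilon$.

**Theorem 3** (Main Theorem). *There is an absolute constant $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$, Repair-and-Pivot is $\rho(\epsilon)$-competitive with an independent sample. With a fixed-size sample, a variant is $(\rho(\epsilon)+o(1))$-competitive as $n\to\infty$. By Theorem 2, both bounds are optimal.*

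**Proof Overview of Theorem 3:** On a connected input with one error, a direct calculation matches (3). For other inputs we bound two costs separately. The labels cost $O(1)$ per error, and we compute this cost to within $O(\epsilon)$ when the nearby optimal clusters are small and have few errors. The pool accounts for the leading term $\frac1{\mathrm e\epsilon}$.

We then show that errors touching a common cluster cannot all be fully charged in the pool. Two such errors save a constant, and many such errors save a large constant each. For small $\epsilon$ these savings exceed all the remainders. The full proof is in Section A.

## 5 Corrupted Samples

In the corruption model of Lattanzi et al., an adversary first picks a set $A$ of $\alpha n$ vertices. The sample consists of $A$ and a uniform set of $(\epsilon-\alpha)n$ other vertices. The algorithm is not told which is which.

**Theorem 4.** *Fix $0<\alpha<\epsilon<1$ and let $p=\frac{\epsilon-\alpha}{1-\alpha}$. As $n\to\infty$, the competitive ratio of semi-online Pivot in this model tends to $1+2/p$.*

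The proof is in Section B. Thus an arbitrarily small fraction of corruptions raises Pivot's leading constant from $1/\mathrm e$ to $2$.

## 6 Conclusion

We have found the optimal competitive ratio for semi-online correlation clustering with a small sample, and the exact ratio of Pivot. Two questions remain open. We have not computed $\epsilon_0$, and above it our bounds locate the optimal ratio only to within an additive $3$. With corruptions, we know the ratio of Pivot but not the best constant over all algorithms.

## A Analysis: Proof of Theorem 3

Until the last paragraph of this section, the sample is independent and $\epsilon$ is small. The algorithm treats the components of $G$ separately, so we assume that $G$ is connected.

For integers $x\ge0$ put

$$f(x)=(x-1)^+q^{x+2},\qquad g(x)=(x-1)^+\Big(q^x(1-q^2)+x\epsilon^2q^{x-1}\big(1-\tfrac\epsilon3\big)\Big).$$

Then $M:=\max_x(f(x)+g(x))=\rho(\epsilon)-1$. By (2), $M\ge1/(4\epsilon)$. The function $g$ is bounded by an absolute constant.

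For a cluster $C$ of the fixed optimum we use the following notation.

- $E_C$ is the set of errors with an endpoint in $C$, and $m_C=|E_C|$.
- $V_C$ is the set of endpoints of these errors.
- $C_S=C\cap S$, and $k_C$ counts the errors of $E_C$ that lie inside $S$.
- $d_S(v)$ counts the errors joining a vertex $v$ to $S$.

A vertex $v\in C$ is *in place* if it gets label $\min C_S$, or if $C_S=\emptyset$ and it enters the pool. Otherwise it is *displaced*. If $k_C=d_S(v)=0$, then $T(v)=C_S$ is empty or a clique component of $G[S]$. Checking the rules gives

$$k_C=d_S(v)=0\quad\Longrightarrow\quad v\text{ is in place}. \tag{6}$$

### A.1 Inputs with One Error

**Lemma 1.** *Let $uv$ be an error, where $u$ and $v$ lie in optimal clusters $A$ and $B$, possibly equal. Fix $S$ with $S\cap(V_A\cup V_B)=\{u\}$, and let $j=|A_S\cup B_S|-1$. Then $v$ is displaced with probability $1$ if $j=0$, $1/2$ if $j=1$, and $0$ if $j\ge2$. A displaced $v$ gets label $u=\min A_S$ if $A\ne B$, and enters the pool if $A=B$.*

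*Proof.* Each of $A_S,B_S$ is empty or a clique component, and $T(v)=B_S\triangle\{u\}$.

Let $A=B$. If $j=0$, then $v$ enters the pool. If $A_S=\{u,w\}$, then $v$ gets label $w$ when $w$ is first, and enters the pool otherwise. If $j\ge2$, rule 2 puts $v$ in place.

Let $A\ne B$ and $B_S\ne\emptyset$. The core $B_S$ qualifies in rule 2. A second core qualifies only if $j=1$. It is then $\{u\}$, and it wins with probability $1/2$.

Let $A\ne B$ and $B_S=\emptyset$. If $u$ is not weak, it is $\min A_S$, and rule 3 gives $v$ label $u$. This has the stated probability. If $u$ is weak, then $v$ enters the pool unless the exception in rule 1 applies. The exception requires a second weak vertex $z'\in A_S$, so $j\ge2$. But then every neighbor of $z'$ lies in $A$ and has all of $A_S\setminus\{u\}$ in its trace. So the exception does not apply. $\square$

**Lemma 2.** *If $\mathrm{OPT}\le1$, then $\mathbb E[\mathrm{ALG}]\le\rho(\epsilon)\,\mathrm{OPT}$.*

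*Proof.* If $\mathrm{OPT}=0$, then $G$ is a clique and (6) gives cost $0$. Otherwise let $uv$ be the error, with $u\in A$, $v\in B$ and $V=A\cup B$. Put $x=n-2$. Let $i$ and $j$ count the sampled vertices inside and outside $\{u,v\}$.

Call a clustering a *shift* if it arises from the optimum by moving one endpoint of $uv$ to the other cluster (when $A\ne B$) or to a singleton (when $A=B$). A shift costs $x$.

*Case $i=0$.* If $j=0$, all vertices enter the pool. The cost is at most $x$, the number of bad triangles. If $j\ge1$, then (6) shows that the output is optimal.

*Case $i=1$.* By (6) and Lemma 1, the output is a shift with probability $1$, $1/2$ or $0$ for $j=0$, $j=1$ or $j\ge2$. Otherwise it is optimal.

*Case $i=2$, $j=0$.* Say $u$ is first. If $A=B$, every vertex except $v$ gets label $u$. If $A\ne B$, then $A\cup\{v\}$ gets label $u$ and $B\setminus\{v\}$ forms the pool. Both outputs are shifts.

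*Case $i=2$, $j\ge1$.* If the flipped edge is $uv$, the cores are $A_S$ and $B_S$, and the output is optimal. This fails only if $S=\{u,v,w\}$ and $w$ is not first, which has probability $2/3$ given $j=1$. If $A=B$, every vertex except the later of $u,v$ then gets the same label. If $A\ne B$, say $w\in B$. There are two possibilities.

- If $u$ is first, the cores are $\{u,v\}$ and $\{w\}$. The output is $A\cup\{v\}$, $B\setminus\{v\}$.
- If $v$ is first, the core is $S$. Then $B\cup\{u\}$ gets label $v$, and $A\setminus\{u\}$ gets label $u$ by rule 3.

All of these outputs are shifts.

The cost is therefore at most $x$, and it exceeds $1$ with probability at most (3). $\square$

### A.2 Splitting the Cost

From now on $\mathrm{OPT}\ge2$. A *mistake* is a disagreement of the algorithm on an edge that is not an error. Let $L$ count the mistakes with an endpoint outside the pool. Each of these is one of two kinds.

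- A *split* is a separated pair inside an optimal cluster. It has a displaced endpoint.
- A *merge* is a pair from different optimal clusters with a common label.

Now consider a mistake $aw$ inside the pool, made in the step with pivot $b$. The triangle $abw$ is bad, so $ba$ or $bw$ is an error. Divide one unit of charge equally among those that are. We say that $ba$ receives its share *through* $w$. Let $\phi(e)$ be the total charge of an error $e$, and put $\psi(e)=(\phi(e)-1)^+$.

If $\phi(e)>0$, then one endpoint of $e$ became a pivot while the other was unclustered. We call this *the step of $e$*. The algorithm agrees with such an edge, and hence

$$\mathrm{ALG}\le L+\sum_e\max\{1,\phi(e)\}=\mathrm{OPT}+L+\sum_e\psi(e). \tag{7}$$

Let $K$ be a large absolute constant, fixed in Section A.5. Constants in $O(\cdot)$ do not depend on $K$, while those in $O_K(\cdot)$ may.

An optimal cluster is *ordinary* if $m_C\le K$ and $|C|\le K/\epsilon$, and *exceptional* otherwise. Let $X$ be the union of the exceptional clusters, and $F$ the set of errors touching $X$. Every $v\notin X$ has $n_v\le2K/\epsilon$. For an error $e\notin F$ with endpoints in clusters $A$ and $B$, put $x_e=|A\cup B|-2$. We will use

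$$g(x)=(2\epsilon x+\epsilon^2x^2)\,\mathrm e^{-\epsilon x}+O_K(\epsilon)\qquad(0\le x\le4K/\epsilon). \tag{8}$$

### A.3 Bounding the Cost of the Labels

If $\xi\sim\mathrm{Bin}(m,\epsilon)$, then $\mathbb E\frac1{\xi+1}\le\frac1{\epsilon(m+1)}$ and $\mathbb E\frac1{(\xi+1)(\xi+2)}\le\frac1{\epsilon^2(m+1)(m+2)}$. So for any nonempty $Z\subseteq V$ and distinct $u,w\in V$,

$$\mathbb E\frac{\mathbf 1[u\in S]}{|Z\cap S|+1}\le\frac1{|Z|},\qquad\mathbb E\frac{\mathbf 1[u,w\in S]}{(|Z\cap S|+1)^2}\le\frac4{|Z|^2}. \tag{9}$$

**Lemma 3.** *Let $v\in C$ and $s=|C_S|$. Then*

$$\mathbb P(v\text{ is displaced}\mid S)=O\Big(\frac{d_S(v)}{s+1}+\frac{k_C}{(s+1)^2}\Big).$$

*Consequently, the expected number of splits in $C$ is $O(m_C)$.*

*Proof.* By (6) we may assume $d_S(v)+k_C\ge1$. The bound is then trivial unless $s\ge10$ and $d_S(v)\le s/10$. In that case $t_v\ge0.9s\ge9$, so rule 1 does not apply. Whether rule 2 applies, and with which core, does not depend on the ranking.

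Suppose rule 2 applies with core $Q$. Then $|Q\triangle T(v)|\le1$, also when $v\in S$. So $v$ is displaced with probability at most $|Q\triangle C_S|/s\le(d_S(v)+1)/s$. This suffices unless $d_S(v)=0$ and $Q=C_S\triangle\{z\}$ for some $z$. At most one edge was flipped to form $Q$, so $z$ then has at least $s-2$ errors to $C_S$. Thus $1/s=O(k_C/s^2)$.

Suppose rule 3 applies, and let $c=\min C_S$. We have $\min T(v)\ne c$ with probability at most $d_S(v)/s$. Otherwise $v$ is displaced only if $t_c>1.8s$, which forces $d_S(c)>0.8s$. At most $2k_C/(0.8s)$ vertices of $C_S$ have this property, so the probability is $O(k_C/s^2)$.

By (9), the expected number of displaced vertices in $C$ is $O(m_C/|C|)$. Each lies in at most $|C|$ splits. $\square$

Call a merge *exceptional* if an endpoint or its label lies in $X$, or if more than $4K/\epsilon$ vertices have its label.

**Lemma 4.** *The expected number of exceptional merges is $O(|F|)$.*

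*Proof.* Fix $S$ and $u\in S$. Any given vertex $a$ gets label $u$ with probability $O(1/t_u)$. This is trivial if $t_u\le3$. Otherwise $u$ must be first in a fixed core of size at least $t_u-1$, or first in $T(a)$ with $t_a\ge t_u/2$.

Suppose that for some ranking $u$ lies in a core $Q$ with $|Q|\ge3$. This $Q$ is determined by $S$, and we let $W(u)$ be the set of neighbors of $u$ in $Q$. Then $|W(u)|\ge|Q|-2$, and $t_u$ and $t_w$ are within $1$ of $|Q|$ for $w\in W(u)$. If there is no such core, let $W(u)=\{u\}$.

A vertex outside $N[u]$ can get label $u$ only if its trace is $Q\setminus\{u\}$ for a core $Q$ with $|Q|\ge3$. Hence

$$\text{all vertices with label }u\text{ lie in }N[u]\cup N[w],\text{ for each }w\in W(u). \tag{10}$$

For $w\in N[u]$, let $\nu(u,w)$ count the pairs $a,b\in N[u]\cup N[w]$ from different optimal clusters such that $\{a,b,u,w\}$ meets $X$. By (10), every possible exceptional merge with label $u$ is counted for each $w\in W(u)$. Here we use that $n_u+n_w>4K/\epsilon$ forces $u$ or $w$ into $X$. Averaging over $w$ and applying (9), the expected number of exceptional merges is at most

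$$\mathbb E\sum_{u\in S}\sum_{w\in W(u)}\frac{O(\nu(u,w))}{t_u|W(u)|}\le\sum_u\frac{O(\nu(u,u))}{n_u}+\sum_{uw\text{ positive}}\frac{O(\nu(u,w))}{(n_u+n_w)^2}.$$

Each counted set $\{a,b,u,w\}$ is connected by positive edges incident to $u$ or $w$. It meets an exceptional cluster without being contained in it, so one of these edges lies in $F$. Writing $d_F$ for the degree in $F$, we get

$$\nu(u,w)\le(d_F(u)+d_F(w))(n_u+n_w)+\mathbf 1[uw\in F]\,(n_u+n_w)^2.$$

Since $u$ has fewer than $n_u$ positive edges, both sums are $O(|F|)$. $\square$

**Lemma 5.** *For an absolute constant $c_0$,*

$$\mathbb EL\le c_0|F|+\sum_{e\notin F}g(x_e)+O_K(\epsilon)\,\mathrm{OPT}.$$

*Proof.* Lemmas 3 and 4 cover the splits in exceptional clusters and the exceptional merges.

Call a vertex a *guest* if its label lies outside its optimal cluster. Guests are displaced, and every merge contains one. For an ordinary $C$, let $L_C$ count the splits in $C$ and the non-exceptional merges with a guest in $C$. It remains to bound $\sum_C\mathbb EL_C$. Each vertex of $C$ lies in at most $5K/\epsilon$ of the pairs counted by $L_C$. We distinguish cases by $r=|V_C\cap S|$, noting that $|V_C|\le2K$.

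*Case $r=0$.* Here $L_C=0$ by (6). In particular, only the at most $2\,\mathrm{OPT}$ clusters with $m_C\ge1$ matter.

*Case $r\ge3$.* This has probability $O_K(\epsilon^3)$, and $L_C=O_K(\epsilon^{-2})$. It contributes $O_K(\epsilon)$.

*Case $r=2$.* This has probability $O_K(\epsilon^2)$, and $k_C\le1$. The vertices of $C\setminus(V_C\cup S)$ all have trace $C_S$. We claim that they all enter the pool or all get one label in $C$.

Each $z\in C_S$ has $t_z\le|C_S|+1$. So the test in rule 3 succeeds. Also, if $C_S=\{z\}$ with $z$ weak, then $z$ is the only weak vertex of its component, and the exception in rule 1 does not apply.

Rule 2 could give a label $z\notin C$ only through a core $Q=C_S\cup\{z\}$ with $z=\min Q$ and $|C_S|\ge2$. The vertex $z$ has at most one neighbor and at most one non-neighbor in $C_S$. So $Q$ is a three-vertex path with end $z$. Such a path is a core only when its middle vertex is first. This proves the claim.

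It follows that $L_C\le(2K+|C_S|)\cdot5K/\epsilon$, which has conditional expectation $O_K(1/\epsilon)$. This case contributes $O_K(\epsilon)$.

*Case $V_C\cap S=\{u\}$.* By (6), each counted pair contains a displaced $v\in C$ for which $uv$ is an error. We bound the contribution of each such ordered pair $(u,v)$.

If $uv\in F$, then $u\in X$ and $T(v)=C_S\cup\{u\}$, where $C_S$ is empty or a component of $G[S]$. The only label outside $C$ that $v$ can get is $u$, and merges with that label are exceptional. By Lemma 3 with $k_C=0$ and by (9), the splits at $v$ contribute $|C|\cdot O(1/|C|)=O(1)$.

If $e=uv\notin F$, let $A$ be the cluster of $u$. The event that a second vertex of $V_A$ is also sampled contributes $O_K(\epsilon^2)\cdot5K/\epsilon=O_K(\epsilon)$. Otherwise Lemma 1 applies, with $j\sim\mathrm{Bin}(x',\epsilon)$ for some $x'$ between $x_e-4K$ and $x_e$. By (10), all vertices with label $u$ lie in $A\cup V_A$. So a displaced $v$ lies in at most $x_e+2K+2$ counted pairs. By (8), the contribution is at most

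$$\epsilon(x_e+2K+2)\Big(q^{x'}+\tfrac12x'\epsilon q^{x'-1}\Big)=\tfrac12g(x_e)+O_K(\epsilon).$$

Each error gives two ordered pairs, and the lemma follows. $\square$

### A.4 Bounding the Cost of the Pool

An error $e=uv$ is *exposed* if $u,v\in U$ and no two distinct vertices of $T(u)\cup T(v)$ share a component of $G[S]$. Let $I_e$ be the indicator of this event. By the exception in rule 1, every error inside the pool is exposed.

Put $\Gamma_e=N[u]\cup N[v]$ and $Y_e=|(\Gamma_e\cap U)\setminus e|$. Then $\phi(e)\le I_eY_e$.

**Lemma 6.** $\mathbb E[I_e\,q^{-Y_e-2}]\le1$.

*Proof.* Fix a ranking of all of $V$, so that $U=U(S)$ depends only on $S$. For each sample $S$ that exposes $e$, consider the family

$$\mathcal J(S)=\{S\cup Z: Z\subseteq\Gamma_e\cap U(S)\}.$$

Its total probability is $\mathbb P(S)\,q^{-Y_e-2}$. It suffices to show that these families are disjoint.

Suppose $\mathcal J(S)$ meets $\mathcal J(S')$ with $S\ne S'$. Then $S'\setminus S\subseteq\Gamma_e\cap U(S)$ and $S\setminus S'\subseteq\Gamma_e\cap U(S')$. By symmetry, take $z\in S'\setminus S$.

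Since $S'$ exposes $e$, the vertex $z$ is weak in $S'$. The rest of its component lies outside $\Gamma_e$, and hence in $S$. But $z\in U(S)$ has at most one neighbor in $S$. So this component is $\{y,z\}$ with $y$ first, and $y$ is not weak in $S'$.

Since $z\in U(S)$, its neighbor $y$ is weak in $S$. So $y$ has a neighbor $y'\in S$. The only neighbor of $y$ in $S'$ is $z$, so $y'\in S\setminus S'\subseteq U(S')$. This makes $y$ weak in $S'$, a contradiction. $\square$

Define the *saving* of an error by

$$\sigma(e)=I_e\,(M-g(Y_e))\,q^{-Y_e-2}-\psi(e).$$

It is $0$ unless $e$ is exposed. For an exposed error, $M-g\ge f$ gives

$$\sigma(e)\ge\max\{(Y_e-1)^+,\ M-\max g\}-\psi(e)\ge0. \tag{11}$$

**Lemma 7.** *Every error satisfies $\mathbb E\psi(e)+\mathbb E\sigma(e)\le M$. If $e\notin F$, the bound improves to $M-g(x_e)+O_K(\epsilon)$.*

*Proof.* The first claim follows from Lemma 6.

Let $e\notin F$ have endpoints in clusters $A$ and $B$. Then $Y_e\le4K/\epsilon$, so $q^{-Y_e-2}=O_K(1)$. Suppose that $e$ is exposed and $S$ misses $V_A\cup V_B$. Each of $A_S,B_S$ is then the trace of an endpoint, and is empty or a whole component. A one-vertex component is not weak, so both are empty. Thus $A\cup B\subseteq U$ and $|Y_e-x_e|\le2K$. By (8), $g(Y_e)=g(x_e)+O_K(\epsilon)$.

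The sample meets $V_A\cup V_B$ with probability $O_K(\epsilon)$, and $g$ is bounded. So replacing $g(Y_e)$ by $g(x_e)$ changes the expectation by $O_K(\epsilon)$. Now apply Lemma 6. $\square$

The next lemma holds for every sample, ranking and arrival order.

**Lemma 8.** *Suppose exactly $\kappa$ errors of $E_C$ are exposed. Let $D\ge1$, and let $\epsilon$ be small enough that $M-\max g\ge2D$.*

*(a) If $\kappa\ge2$, one of these errors has saving at least $1/2$.*

*(b) At most $(2D+2)(2D+1+\sqrt{2\kappa})$ of them have saving less than $D$.*

*Proof.* Let $e=ba$ be exposed with $\sigma(e)<D$. By (11), $\phi(e)>D$ and $Y_e-\phi(e)\le\sigma(e)$. We call $Y_e-\phi(e)$ the *loss* of $e$. Each $w\in(\Gamma_e\cap U)\setminus e$ adds to the loss one minus the charge received through $w$. In particular:

- $w$ adds $1$ if $abw$ is not bad, or if $w$ is not an unclustered pool vertex when the step of $e$ begins;
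- $w$ adds at least $1/2$ if $aw$ or $bw$ is an error.

(a) Suppose all $\kappa$ savings are below $1/2$. Then neither situation above occurs for any of these errors.

We first show that they are vertex-disjoint. Suppose $uv$ and $uv'$ are two of them. Then $v'\notin\Gamma_{uv}$ and $v\notin\Gamma_{uv'}$, so $u,v,v'$ are pairwise non-adjacent. All three therefore lie in $C$. They are in the pool, so $vv'$ is also an exposed error of $E_C$. Rename the vertices so that the earliest step of these three errors is that of $uv$, with pivot $u$. Every pool neighbor of $v$ forms a bad triangle with $uv$, and is clustered in this step. Hence $\phi(vv')=0$, a contradiction.

Now take two of the errors, $e$ and $e'$. They are disjoint, so their steps differ; say that of $e$ is earlier. It clusters some $z\in e\cap C$. Let $z'\in e'\cap C$. The edge $zz'$ is not an error, since it would be exposed and share a vertex with $e$. So it is positive, and $z\in\Gamma_{e'}$ adds $1$ to the loss of $e'$. This is a contradiction.

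(b) Call an exposed error of $E_C$ *tight* if its saving is less than $D$. Suppose $\ell$ pool vertices of $C$ span at most $D\ell$ positive edges. Their other edges are exposed errors, so $\binom\ell2-D\ell\le\kappa$. This gives

$$\ell\le\ell_0:=2D+1+\sqrt{2\kappa}.$$

Positive tight errors with the same step each add at least $1/2$ to each other's loss. So a step has at most $2D+1$ of them. From each step that has one, select one such error and an endpoint of it in $C$. This vertex is clustered in that step. It has fewer than $D$ neighbors among the earlier selected vertices, since each adds $1$ to the loss. So there are at most $\ell_0$ such steps, and at most $(2D+1)\ell_0$ positive tight errors.

From each negative tight error, select the endpoint $a\in C$ that is not the pivot of its step. Fewer than $D$ pool neighbors of $a$ remain unclustered after the step, since each adds $1$ to the loss. A negative error at $a$ with a later step therefore has charge less than $D$, and is not tight. So the selected vertices are distinct. Each has fewer than $D$ neighbors among those selected in the same or later steps. Hence there are at most $\ell_0$ negative tight errors. $\square$

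**Lemma 9.** *For every $\beta\ge1$ there is a $K$ such that, for all small enough $\epsilon$, every exceptional cluster satisfies*

$$\sum_{e\in E_C}(M-\mathbb E\psi(e))\ge\beta m_C.$$

*Proof.* By Lemma 7, each term is at least $\mathbb E\sigma(e)\ge0$.

Call $e$ *rare* if $\mathbb EI_e\le1/64$. Lemma 6 gives $\mathbb E[I_eY_e^2]\le\max_yy^2q^y\le\epsilon^{-2}$. By Cauchy–Schwarz, a rare error has $\mathbb E\psi(e)\le1/(8\epsilon)\le M/2$. If at least half of $E_C$ is rare, the sum is at least $Mm_C/4\ge\beta m_C$.

If $m_C\le K$, then $|C|>K/\epsilon$, and every $u\in C$ has $n_u\ge K/(2\epsilon)$. For large $K$, a Chernoff bound gives $\mathbb P(t_u\le1)\le1/64$. All errors of $E_C$ are then rare.

In the remaining case, $m_C>K$ and $\mathbb E\kappa\ge m_C/128$. Take $D=512\beta$. The bound in Lemma 8(b) is at most $\kappa/2+c_D$ for a constant $c_D$. So the sum is at least

$$D(\mathbb E\kappa/2-c_D)\ge2\beta m_C-Dc_D.$$

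This is at least $\beta m_C$ once $K\ge Dc_D/\beta$. $\square$

### A.5 Completing the Proof

Choose $K$ by Lemma 9 with $\beta=4(c_0+1)$. Put $\Delta(e)=M-\mathbb E\psi(e)$ for $e\in F$, and $\Delta(e)=\mathbb E\sigma(e)$ for the other errors. In both cases $\Delta(e)\ge\mathbb E\sigma(e)\ge0$. By (7) and Lemmas 5 and 7,

$$\mathbb E[\mathrm{ALG}]\le\rho(\epsilon)\,\mathrm{OPT}+c_0|F|+O_K(\epsilon)\,\mathrm{OPT}-\sum_e\Delta(e). \tag{12}$$

We bound the last sum in two ways. Each error touches at most two clusters, so Lemma 9 gives $\sum_e\Delta(e)\ge2(c_0+1)|F|$.

Next, let $N_2$ count the ordinary clusters touched by two errors $e,e'\notin F$. For such a cluster, $S$ misses $\Gamma_e\cup\Gamma_{e'}$ with probability at least $q^{8K/\epsilon}\ge\mathrm e^{-16K}$. Both errors are then exposed. Lemma 8(a) gives $\sum_e\Delta(e)\ge2\gamma N_2$, where $\gamma=\mathrm e^{-16K}/8$.

Since $G$ is connected and $\mathrm{OPT}\ge2$, every error shares a cluster with another error. So each $e\notin F$ touches an ordinary cluster that is counted by $N_2$ or touched by $F$. This gives $\mathrm{OPT}\le(K+1)(|F|+N_2)$. Averaging our two bounds,

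$$\sum_e\Delta(e)\ge c_0|F|+|F|+\gamma N_2\ge c_0|F|+\frac{\gamma}{K+1}\,\mathrm{OPT}.$$

Now $K$ is an absolute constant. For $\epsilon$ below an absolute constant $\epsilon_0$, the last term exceeds the remainder $O_K(\epsilon)\,\mathrm{OPT}$ in (12). Hence $\mathbb E[\mathrm{ALG}]\le\rho(\epsilon)\,\mathrm{OPT}$.

For a fixed-size sample, let $\epsilon'=\epsilon-n^{-1/3}$ and draw $\xi\sim\mathrm{Bin}(n,\epsilon')$. If $\xi\le|S|$, run Repair-and-Pivot with a uniform $\xi$-subset of $S$ as its sample, and treat the rest of $S$ as the first arrivals. Otherwise run Pivot. This simulates an independent $\epsilon'$-sample except with probability at most $\exp(-2n^{1/3})$. The ratio is at most $\rho(\epsilon')+n\exp(-2n^{1/3})$. This tends to $\rho(\epsilon)$, because $\rho$ is locally a maximum of finitely many polynomials. $\square$

## B Omitted Proofs

*Proof of (2) and of the limit in Theorem 1.* Let $y=\lfloor1/\epsilon\rfloor$. The function $z(1-z)^{y-1}$ increases on $[0,1/y]$, and $\epsilon>1/(y+1)$. So $y\epsilon q^{y-1}\ge(\frac y{y+1})^y\ge1/\mathrm e$. Taking $x=y+1$ in (1) gives $\rho(\epsilon)\ge1+\frac{q^2}{\mathrm e\epsilon}\ge\frac1{\mathrm e\epsilon}$.

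The value $P(x)$ is nondecreasing in $h_s(x)$, which is at most $q^{x+2}$ and converges to it. So the ratio of Pivot tends to

$$\sup_{x\ge1}\ \Big(1+(x-1)q^{x+2}+\frac{2(x-1)}{x+2}(1-q^{x+2})\Big).$$

Let $\lambda=-\ln q$ and $\tau=\lambda(x-1)$. For $\tau\in[1/2,2]$, the expressions maximized in (1) and above are, respectively,

$$1+\frac q\lambda\tau\mathrm e^{-\tau}+\tau^2\mathrm e^{-\tau}+O(\epsilon),\qquad1+\frac{q^3}\lambda\tau\mathrm e^{-\tau}+2(1-\mathrm e^{-\tau})+O(\epsilon).$$

Outside this range, the leading term drops by $\Omega(1/\epsilon)$ and the other terms stay bounded. Inside it, $\tau\mathrm e^{-\tau}=1/\mathrm e-\Theta((\tau-1)^2)$, the other terms are Lipschitz, and the values of $\tau$ are spaced by $\lambda$. Both maxima are therefore within $O(\epsilon)$ of the values at $\tau=1$. Finally, $q/\lambda=1/\epsilon-3/2+O(\epsilon)$ and $q^3/\lambda=1/\epsilon-7/2+O(\epsilon)$. $\square$

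*Proof of Theorem 4.* Let $s=\epsilon n$, $r=(\epsilon-\alpha)n$ and $m=(1-\alpha)n$, so that $p=r/m$. Fix an error $e=uv$. At most one triangle containing $e$ is hit at its third vertex, since that step clusters $u$ or $v$. By Section 3.1, it suffices to show that each endpoint hits at most $1/p+o(1)$ such triangles in expectation.

Condition on whether $u\in S$. Delete $u$ from the sample order and run Pivot along the remaining sequence. Let $X_t$ count the live triangles containing $e$ after $t$ steps. This count is nonincreasing. If $u\in S$, its position is uniform and independent of the sequence. If $u\notin S$, it comes after the whole sequence. In both cases $u$ hits at most $\frac1s\sum_{t<s}\mathbb EX_t$ triangles containing $e$ in expectation.

Fix $\eta\in(0,1)$ and let $t\le(1-\eta)s$. By Hoeffding's inequality for sampling without replacement, with probability $1-\mathrm e^{-\Omega(n)}$ at least a $(1-\eta)r/s$ fraction of the remaining entries lie outside $A$. Given such a prefix, each unprocessed vertex $w\ne u$ comes next with probability at least $(1-\eta)p/s$, whether or not $w\in A$.

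The third vertex of a live triangle containing $e$ is chosen at most once. Hence

$$\sum_{t\le(1-\eta)s}\mathbb EX_t\le\frac{s}{(1-\eta)p}+o(1).$$

By monotonicity, $\frac1s\sum_{t<s}\mathbb EX_t\le\frac1{(1-\eta)^2p}+o(1)$, uniformly over inputs. Letting $\eta\to0$ proves the upper bound.

For the lower bound, pick $u,v\in A$. Form a clique on $(V\setminus A)\cup\{u,v\}$, make $uv$ negative, and leave the other vertices isolated. Then $\mathrm{OPT}=1$. With probability $2/(r+2)$, the first pivot in this component is $u$ or $v$, and Pivot pays $m$. Otherwise it pays $1$. The expected cost is $1+2(m-1)/(r+2)$, which tends to $1+2/p$. $\square$
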